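# SOLVING QUADRATIC PROGRAMS FROM A GOOD BUT INFEASIBLE ESTIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a convex quadratic program with $m$ inequality constraints whose solution satisfies the linear independence and strong second-order conditions. We are given a guess of the active set, estimates of the corresponding multipliers and slacks, and a bound $R$ on the range of their true values. The estimates have relative error at most a fixed $\theta<1$, except on an unknown set of at most $K$ constraints.

We show that the exact solution can be found from a number of linear systems that is polynomial in $K$, $\log m$ and $\log R$, together with small auxiliary quadratic programs. No condition number enters the bound. If, moreover, no true value exceeds a fixed multiple of its estimate, the number of coefficient matrices is $K$ up to logarithmic factors. For large $m$, this order cannot be improved by deterministic methods that access the Hessian only through such systems, with a limited number of right-hand sides for each matrix.

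AMS Subject Classifications: 90C20, 90C25, 90C60

Key Words: Quadratic programming, warm start, penalty function, active set, finite convergence

## SIGNIFICANCE AND EXPLANATION

When quadratic programs are solved in sequence, each solution provides an estimate for the next. One would like the work to depend on how much of that estimate is wrong. We give methods for which the number of linear systems has this property in the worst case. Every entry of the estimate may be off by fifty percent, and a few unidentified entries may be entirely wrong.

## 1. INTRODUCTION

The problem treated here is

$$\min\ f(x):=\tfrac12x^TMx-c^Tx\qquad\text{s.t.}\quad Ax\le b, \tag{QP}$$

where $M$ is symmetric positive semidefinite and $A$ has rows $a_1^T,\dots,a_m^T$, $m\ge2$. We write $s=b-Ax$ for the slacks and $u$ for the multipliers. Throughout, (QP) is assumed to have a Karush-Kuhn-Tucker (KKT) pair $(x^*,u^*)$ with the following properties:

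(a) the vectors $a_i$ with $s_i^*=0$ are linearly independent;

(b) if $Md=0$, and $a_i^Td=0$ whenever $u_i^*>0$, then $d=0$.

Condition (b) is automatic when $M$ is positive definite. Linear programs with a primal and dual nondegenerate optimal vertex also satisfy (a) and (b).

Han [8] proposed an exact penalty method for (QP), partly in order to exploit an estimate of the solution that is good but infeasible. He proved finite termination and measured the work by the number of calls of a linear system subroutine. He reported that a good estimate makes the method very efficient, but gave no bound in terms of its quality.

We know of no later bound of this kind for general quadratic programs that is free of both condition numbers and powers of the dimension. Active-set methods can take exponentially many steps [3,5]. For nonnegativity constraints, Schmelzer and Stoll [14] prove termination in one outer step when the guessed active set is right, and observe experimentally that the count otherwise follows the number of wrong indices. Interior-point methods use $O(\sqrt m)$ linear systems per digit [13], and for linear programs $m$ can be replaced by the rank of $A$, up to logarithms [12]. Their warm-start analyses compare the size of a perturbation with condition measures [15]. Bounds in terms of a prediction error are available for special problems such as matching [4].

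An *estimate* consists of an index set $J$, guessed to be active, and a vector $v>0$. The number $v_i$ estimates $u_i^*$ for $i\in J$ and $s_i^*$ for $i\notin J$. It need not come from a feasible point. With any pair $(x,u)$ we associate

$$(y_i,z_i):=\begin{cases}(u_i/v_i,\ v_is_i)& i\in J,\\ (s_i/v_i,\ v_iu_i)& i\notin J.\end{cases} \tag{1.1}$$

The estimate thus predicts $y_i^*=1$ and $z_i^*=0$.

Fix a tolerance $\theta\in[\frac12,1)$. We call the index $i$ *poor* if $|y_i^*-1|>\theta$, and *wrong* if $z_i^*>0$. A wrong index has $y_i^*=0$ and is therefore poor. Let $K$, with $1\le K\le m$, bound the number of poor indices.

We suppose that a number $R\ge2$ is known such that all $y_i^*\le R$ and all positive $z_i^*$ lie in $[1/R,R]$. For rational data and estimates, Cramer's rule supplies such an $R$ with $\log R$ polynomial in the input length.

A *call* is the solution of linear systems with one coefficient matrix and several right-hand sides chosen together. Arithmetic is exact, and constants in $O(\cdot)$ depend only on $\theta$. Our results are as follows.

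1. If all $y_i^*\le2$, then (QP) is solved in $O(K\log(2K)\log m\,\log\log(mR))$ calls, each with $O(K\log(2K)\log m)$ right-hand sides. Any fixed constant may replace 2, at the cost of a constant factor (Corollary 4.4).
2. Without this restriction, and with $K$ given, (QP) is solved in $O(K^2\log m\,\log^2(mR))$ calls, each with $O(K\log m)$ right-hand sides (Theorem 5.2).
3. In the setting of the first result, a deterministic method that learns $M$ only through calls with at most $r\ge K$ right-hand sides needs at least $K-1$ calls in the worst case, provided $m\ge2\cdot10^4K^2r$ (Theorem 6.1).

In our methods each call is followed by a convex quadratic program with fewer variables than the call has right-hand sides.

The closest earlier idea is Clarkson's reweighting of violated constraints [2]. His analysis needs every subproblem to have few active constraints, which is not assumed here. Reweighted least squares goes back to Lawson [11]; see also [1]. The use of several rates in (2.3) is adapted from [7], and the additive term there from [9]. Section 5 borrows from infeasible interior-point methods [10].

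The first method is stated in Section 2 and analyzed in Sections 3 and 4. Section 5 deals with gross errors, and Section 6 gives the lower bound. We report no computational tests.

## 2. THE METHOD

Increasing $\theta$ if necessary, we write $\theta=1-8\delta$, where $1/\delta\ge16$ is an integer. The method keeps a small set $W$ of constraints that are treated as inequalities. Its complement is denoted by $N$.

The *test* for $W$ accepts the guess on $N$. It looks for a KKT pair of

$$\min\ f(x)\qquad\text{s.t.}\quad s_i=0\ \ (i\in J\cap N),\qquad s_i\ge0\ \ (i\in W). \tag{2.1}$$

The test succeeds if this pair, completed by zero multipliers, is a KKT pair of (QP). It fails otherwise, or if the matrix (3.1) below is singular.

The *penalty subproblem* treats the constraints in $N$ softly. Given positive numbers $d_i,h_i$ for $i\in N$, it asks for a pair $(x,u)$ with

$$\begin{aligned}&Mx-c+A^Tu=0,\\ &u_i\ge0,\quad s_i\ge0,\quad u_is_i=0&&(i\in W),\\ &z_i=d_i(h_i-y_i)&&(i\in N).\end{aligned} \tag{2.2}$$

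These are the KKT conditions for minimizing, subject to $s_W\ge0$, the function

$$f(x)+\sum_{i\in N\setminus J}\frac{d_i}2\Big(h_i-\frac{s_i}{v_i}\Big)^2+\sum_{i\in N\cap J}\Big(\frac{(v_is_i)^2}{2d_i}-h_iv_is_i\Big).$$

Let $p$ be a positive probability vector on $N$ and let $\alpha>0$. We solve (2.2) with $h_i=1$ and $d_i=\alpha p_i$, and put $e_i(\alpha):=1-y_i$ for $i\in N$. In Sections 2–4 the norm is

$$\|e\|:=\Big(\sum_{i\in N}p_ie_i^2\Big)^{1/2}.$$

The method uses the following parameters:

- $\beta:=1-4\delta$;
- rates $\eta_l:=\delta(1+\delta)^{-l}$ for $0\le l\le\Lambda$, where $\Lambda$ is the least integer with $\eta_\Lambda\le\delta^2/m$;
- $\Omega:=2m^2(\Lambda+1)$;
- penalty parameters $\alpha_l:=(\delta/R)(1+\delta)^l$ for $0\le l\le q$, where $q$ is the least integer with $\alpha_q\ge mR\Omega/\delta$.

Note that $\ln\Omega=O(\log m)$ and $q=O(\log(mR))$.

We start with $W=\emptyset$, weights $w_{il}=1$ and counters $\kappa_i=0$. An iteration consists of five steps.

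1. Carry out the test for $W$. If it succeeds, stop.

2. Let $p$ be the probability vector on $N$ with $p_i$ proportional to $\sum_l w_{il}\eta_l/(1+\eta_l\beta)$.

3. Choose $e$ by the first rule that applies.

   (i) If $\|e(\alpha_0)\|\le1-5\delta$, set $e=e(\alpha_0)$.

   (ii) If $\|e(\alpha_q)\|>1-5\delta$, set $e=0$.

   (iii) Find by bisection an $l$ with $\|e(\alpha_l)\|>1-5\delta\ge\|e(\alpha_{l+1})\|$, and set $e=e(\alpha_l)$.

4. For $i\in N$ and $0\le l\le\Lambda$, set
$$w_{il}\leftarrow1+w_{il}\,\frac{1+\eta_l(e_i)_+}{1+\eta_l\beta}. \tag{2.3}$$

5. For $i\in N$, add $p_i$ to $\kappa_i$. Move to $W$ every index with $\kappa_i\ge1$.

The method does not need to know $K$.

## 3. BASIC PROPERTIES

Let $S$ be the set of wrong indices. We first check that the steps can be carried out at the stated cost.

**Lemma 3.1:** System (2.2) has a solution. Solving it, or carrying out the test, takes one call with $|W|+1$ right-hand sides and one convex quadratic program with $|W|$ variables and $2|W|$ constraints. If $S\subseteq W$, the test succeeds.

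**Proof:** For every $x$, the KKT conditions give

$$f(x)=f(x^*)+u^{*T}s+\tfrac12(x-x^*)^TM(x-x^*).$$

Hence $f(x)\ge f(x^*)+\sum_{i\in N}u_i^*s_i$ when $s_W\ge0$. The penalty terms are strictly convex quadratics in the $s_i$, $i\in N$. So the penalized function is bounded below on the nonempty polyhedron $s_W\ge0$. A quadratic function bounded below on a nonempty polyhedron attains its minimum [6], and thus (2.2) is solvable.

Now replace the second line of (2.2) by $u_W+s_W=\xi$, with $\xi$ a parameter. Each $u_i$ then equals a given number minus $D_is_i$, where $D_i>0$. Eliminating $u$ leaves a system with matrix $M+A^TDA$, which is positive definite by (b). Therefore $|W|+1$ right-hand sides determine $(x,u)$ as an affine function of $\xi$. For (2.1) the same procedure leads to the matrix

$$\begin{bmatrix}M+A_W^TA_W&A_I^T\\A_I&0\end{bmatrix},\qquad I=J\cap N. \tag{3.1}$$

In both cases, let $(\dot x,\dot u,\dot s)$ be the change caused by a change of $\xi$. Then $\dot u^T\dot s=\dot x^TM\dot x\ge0$, while $\dot u_i\dot s_i\le0$ for $i\in N$. So $u_W^Ts_W$ is convex in $\xi$. The required pairs are the minimizers of $u_W^Ts_W$ subject to $u_W,s_W\ge0$, when the minimum is zero.

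Finally, let $S\subseteq W$. Then the constraints in $I$ are active at $x^*$, and $I\cup W$ contains every $i$ with $u_i^*>0$. By (a) and (b), the matrix (3.1) is nonsingular. The identity for $f$ and (b) show that $x^*$ is the only solution of (2.1). Its multipliers are unique by (a). Hence the test finds $(x^*,u^*)$. ∎

From now on, the analysis uses the matrices $M$ and $A$ only through the next inequality.

**Lemma 3.2:** Let $(y,z)$ and $(y',z')$ come from two pairs that satisfy the first two lines of (2.2). Then

$$\sum_{i\in N}(z_i-z_i')(y_i-y_i')\ge0 . \tag{3.2}$$

In particular, one of the pairs may be $(x^*,u^*)$.

**Proof:** By (1.1), the sum over all indices equals

$$(u-u')^T(s-s')=(x-x')^TM(x-x')\ge0.$$

For $i\in W$ the term equals $-u_is_i'-u_i's_i\le0$. ∎

**Lemma 3.3:** The vector chosen in Step 3 satisfies $\sum_{i\in N}p_i(e_i)_+\le\|e\|\le\beta$.

**Proof:** The first inequality is the Cauchy-Schwarz inequality. The second needs proof only under rule (iii). Put $e'=e(\alpha_{l+1})$. Then (3.2) gives

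$$\alpha_l\|e\|^2+\alpha_{l+1}\|e'\|^2\le(\alpha_l+\alpha_{l+1})\|e\|\,\|e'\|,$$

that is,

$$(\alpha_l\|e\|-\alpha_{l+1}\|e'\|)(\|e\|-\|e'\|)\le0.$$

The second factor is positive. Hence $\|e\|\le(1+\delta)(1-5\delta)\le\beta$. ∎

Put $e_i^*:=1-y_i^*$. We call an iteration *good* if it passes Step 1 without stopping and $\|e^*\|\le1-6\delta$. In a good iteration, $e$ is larger on the wrong indices, in a weighted mean, than the bound of Lemma 3.3.

**Lemma 3.4:** In a good iteration,

$$\sum_{j\in S\cap N}z_j^*e_j\ge(1-\delta)\sum_{j\in S\cap N}z_j^* .$$

**Proof:** The set $S\cap N$ is nonempty by Lemma 3.1. Apply (3.2) to $e=e(\alpha)$ and the solution. Since $e_j^*=1$ on $S$, we get

$$\sum_{j\in S\cap N}z_j^*(e_j-1)\ \ge\ \alpha\sum_{i\in N}p_ie_i(e_i-e_i^*)\ \ge\ \alpha\|e\|\big(\|e\|-\|e^*\|\big). \tag{3.3}$$

Under rule (iii) the right side is positive. Under rule (i) it is at least $-\alpha_0=-\delta/R$, and $\sum_{S\cap N}z_j^*\ge1/R$. The assertion follows in both cases.

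It remains to exclude rule (ii). Lemma 4.1 below, whose proof uses only Lemma 3.3, gives $p_i\ge1/\Omega$. Thus $|e_j|\le\sqrt\Omega\,\|e\|$. If $e=e(\alpha_q)$ had norm greater than $1-5\delta$, then (3.3) would give $mR\sqrt\Omega>\alpha_q\delta$. This contradicts the choice of $q$. ∎

## 4. FINITE CONVERGENCE

We now bound the number $T$ of completed iterations. The weights can grow only slowly in total, while every good iteration forces growth on the wrong indices. Step 5 ensures that few iterations fail to be good.

The bound will be stated in terms of $k:=|S|$ and the excess error

$$\Delta:=\sum_{i=1}^m\big((y_i^*-1)^2-\theta^2\big)_+ ,$$

to which only poor indices contribute.

**Lemma 4.1:** We have $|W|\le T<2m$, and always $p_i\ge1/\Omega$. If $i$ belongs to $N$ at the start of each of several consecutive completed iterations, then for every $l$ the sum over these iterations satisfies

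$$\sum\big[\ln(1+\eta_l(e_i)_+)-\ln(1+\eta_l\beta)\big]\le\ln\Omega. \tag{4.1}$$

**Proof:** The counters sum to the number of completed iterations. Each is less than 2, and those of $W$ are at least 1. This gives $|W|\le T<2m$.

By Step 2 and Lemma 3.3,

$$\sum_{i\in N}\sum_l w_{il}\frac{\eta_l\,((e_i)_+-\beta)}{1+\eta_l\beta}\le0 .$$

So (2.3) raises the total weight by at most $m(\Lambda+1)$. The total therefore never exceeds $\Omega$, and each weight is at least 1. Inequality (4.1) follows by iterating (2.3).

Finally, $\eta_l/(1+\eta_l\beta)$ is largest for $l=0$. Hence $p_i\ge w_{i0}/\Omega\ge1/\Omega$. ∎

**Lemma 4.2:** At most $\Delta/\delta$ completed iterations are not good.

**Proof:** In such an iteration $\|e^*\|^2>(\theta+2\delta)^2\ge\theta^2+2\delta$. Consequently

$$\sum_{i\in N}p_i\big((e_i^*)^2-\theta^2\big)_+>2\delta .$$

The sum of the left side over all iterations is at most $2\Delta$, because every counter stays below 2. ∎

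**Theorem 4.3:** For every estimate, the method stops with the solution of (QP) after

$$T=O\big(k\log(k+1)\log m+\Delta\big)$$

completed iterations. It makes $O((T+1)\log\log(mR))$ calls, each with at most $T+1$ right-hand sides.

**Proof:** If $k=0$, the first test succeeds. Let $k\ge1$, and let $\Lambda_k\le\Lambda$ be the least integer with $\eta_{\Lambda_k}\le\delta^2/k$. Then $\Lambda_k=O(\log(k+1))$.

In each completed iteration define

$$P_j:=z_j^*\Big/\sum_{i\in S\cap N}z_i^*\qquad(j\in S\cap N).$$

Let $\eta(j)$ be the smallest of $\eta_0,\dots,\eta_{\Lambda_k}$ that is at least $\delta P_j$. Then

$$\delta P_j\le\eta(j)\le(1+\delta)\delta P_j+\delta^2/k. \tag{4.2}$$

Assign to the iteration the number

$$\Gamma:=\sum_{j\in S\cap N}\big[\ln(1+\eta(j)(e_j)_+)-\ln(1+\eta(j)\beta)\big].$$

Since $N$ only shrinks, $P_j$ and $\eta(j)$ do not decrease while $j$ remains in $N$. The iterations with $j\in N$ thus split into at most $\Lambda_k+1$ intervals on which $\eta(j)$ is constant. By (4.1), the sum of $\Gamma$ over all iterations is at most $k(\Lambda_k+1)\ln\Omega$.

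Next we bound $\Gamma$ from below. By (4.2),

$$\sum_j\ln(1+\eta(j)\beta)\le(1-4\delta)(\delta+2\delta^2)\le\delta-2\delta^2 .$$

Hence $\Gamma\ge-\delta$ in every iteration. In a good iteration, (4.2) and Lemma 3.4 also give

$$\sum_j\ln(1+\eta(j)(e_j)_+)\ge\ln\Big(1+\delta\sum_jP_j(e_j)_+\Big)\ge\ln(1+\delta-\delta^2)\ge\delta-\tfrac32\delta^2,$$

so that $\Gamma\ge\delta^2/2$.

Together with Lemma 4.2, these bounds yield

$$T\le\frac\Delta\delta+\frac2{\delta^2}\big(\Delta+k(\Lambda_k+1)\ln\Omega\big).$$

Step 3 solves $O(\log q)$ subproblems. The count of calls now follows from Lemmas 3.1 and 4.1. ∎

**Corollary 4.4:** If at most $K$ indices are poor and all $y_i^*\le C$, where $C\ge1$, then

$$T=O\big(K\log(2K)\log m+C^2K\big).$$

**Proof:** We have $k\le K$ and $\Delta\le C^2K$. ∎

## 5. ESTIMATES WITH GROSS ERRORS

A single value that is greatly underestimated makes $\Delta$ large. We now give a second method, whose cost depends only logarithmically on the size of such errors. Here $K$ is given. Put

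$$L:=\lceil100\ln(mR/\delta)\rceil,\qquad\tau:=\frac\delta{6KL},\qquad\nu:=\frac L\tau .$$

The basic procedure is a *run*, during which $W$ and a positive probability vector $p$ on $N$ are fixed. We write $p(V)=\sum_{i\in V}p_i$.

An index of $N$ is either *moving* or *parked*. A moving index carries positive numbers $h_i,\zeta_i$ and a counter $\sigma_i$. A parked index is tied softly to its estimate for the rest of the run. Initially all indices are moving, and

$$\mu=mR^2,\qquad h_i=R,\qquad\zeta_i=\mu p_i/R,\qquad\sigma_i=0 .$$

The run makes at most $\nu$ passes through the following steps.

1. Solve (2.2), using $h_i$ and $d_i=\zeta_i/h_i$ for moving indices, and $h_i=1$, $d_i=\mu p_i$ for parked ones.

2. For moving $i$ put $g_i=1-2y_i/h_i$. Let $\gamma=\sum p_ig_i^2$, summed over the moving indices, and let $\lambda=\tau/(1+\gamma)$. For moving $i$, add $\lambda^2g_i^2$ to $\sigma_i$ and put
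$$\bar\zeta_i=(1+\lambda g_i)\zeta_i,\qquad\bar h_i=(1-\lambda g_i)h_i .$$

3. Park every moving index with $\sigma_i>1/4$.

4. Park the moving indices with $\bar h_i<4\tau$, one at a time. Suppose that parking an index brings the $p$-weight of all indices parked in Step 4 during this run above $1/(3K)$. Then call it the *last index* and end the run at once.

5. For the indices still moving, set $h_i\leftarrow\bar h_i$ and $\zeta_i\leftarrow(1-\lambda/2)\bar\zeta_i$. Set $\mu\leftarrow(1-\lambda/2)\mu$.

The run returns the last index, if there is one, and the set $V$ of all other parked indices.

**Lemma 5.1:** We have $p(V)\le1/(2K)$. If $S\cap N\ne\emptyset$, the run parks at least one poor index.

**Proof:** Each pass increases $\sum p_i\sigma_i$ by $\lambda^2\gamma\le\tau^2/4$. So the indices parked in Step 3 have weight at most $\nu\tau^2=L\tau\le1/(6K)$. Those members of $V$ that were parked in Step 4 have weight at most $1/(3K)$. This proves the first assertion.

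Suppose now that no poor index is parked. For a moving index, $\zeta_ih_i/(\mu p_i)$ is the product of the past factors $1-\lambda^2g_i^2$, and so lies in $[1-\sigma_i,1]$. At the start of each pass we therefore have

$$\tfrac34\mu p_i\le\zeta_ih_i\le\mu p_i,\qquad h_i\ge4\tau . \tag{5.1}$$

Let $F$ be the set of moving indices, and define

$$\Psi:=\frac1\mu\sum_{i\in F}(\zeta_iy_i^*+h_iz_i^*).$$

Initially $\Psi\le2$.

Consider one pass. For $i\in F$ we have $y_i=h_i(1-g_i)/2$ and $z_i=\zeta_i(1+g_i)/2$. Thus (5.1) gives

$$y_iz_i\le\mu p_i(\tfrac14-\tfrac18g_i^2).$$

A parked index is not poor, so it has $z_i^*=0$, and its term in (3.2) is

$$\mu p_i(1-y_i)(y_i-y_i^*)\le\tfrac14\mu p_i(1-y_i^*)^2\le\tfrac14\mu p_i .$$

Hence (3.2) yields $\sum_F(z_iy_i^*+y_iz_i^*)\le\mu(\frac14-\frac18\gamma)$. Since $\bar\zeta_i=(1-\lambda)\zeta_i+2\lambda z_i$ and $\bar h_i=(1-\lambda)h_i+2\lambda y_i$, we obtain

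$$\frac1\mu\sum_{i\in F}(\bar\zeta_iy_i^*+\bar h_iz_i^*)\le(1-\lambda)\Psi+\frac\lambda2-\frac{\lambda\gamma}4 . \tag{5.2}$$

The indices parked in this pass have $z_i^*=0$ and $8\delta\le y_i^*\le2$. For one parked in Step 3, the inequalities $1+t\ge-t^2/4$, $\zeta_i\le\mu p_i/(4\tau)$ and $\lambda\le\tau$ give

$$\bar\zeta_iy_i^*/\mu\ge-\lambda p_ig_i^2/8 .$$

For one parked in Step 4, we have $\bar\zeta_i\bar h_i\ge\frac34\mu p_i$ and $0<\bar h_i<4\tau$. Therefore

$$\bar\zeta_iy_i^*/\mu\ge\delta p_i/\tau .$$

Let $\pi$ be the weight parked in Step 4 of this pass. Let $\Psi'$ be the value of $\Psi$ after Step 5, which for the analysis we also apply in an interrupted pass. Every index still moving has $|\lambda g_i|\le\frac12$, so $\Psi'\ge0$. From (5.2),

$$\Big(1-\frac\lambda2\Big)\Psi'+\frac{\lambda\gamma}8+\frac{\delta\pi}\tau\le(1-\lambda)\Psi+\frac\lambda2 . \tag{5.3}$$

By induction $\Psi\le2$ throughout. Dividing (5.3) by $1-\lambda/2$ also shows that

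$$\Psi'+\frac{\lambda\gamma}8+\frac{\delta\pi}\tau\le\Psi+\lambda.$$

Summing over the passes, and using $\sum\lambda\le\nu\tau=L$, we get

$$\frac18\sum\lambda\gamma+\frac\delta\tau\sum\pi\le2+\sum\lambda\le2L . \tag{5.4}$$

It follows that $\sum\pi\le2L\tau/\delta=1/(3K)$. So there is no last index, and all $\nu$ passes are made.

An index $j\in S\cap N$ is poor, and hence is still moving at the end. Then

$$4\tau/R\le h_jz_j^*\le2\mu\le2mR^2\exp\Big(-\tfrac12\sum\lambda\Big).$$

Consequently

$$\sum\lambda\le2\ln(3KLmR^3/\delta)\le2\ln(3L)+0.06L .$$

Combining this with (5.4), we find

$$L=\nu\tau=\sum\lambda(1+\gamma)\le16+9\sum\lambda\le16+18\ln(3L)+0.54L .$$

This is false, because $L\ge100\ln64>400$. The contradiction proves the lemma. ∎

The second method starts with $W=\emptyset$ and weights $\omega_i=1$. As long as the test for $W$ fails, it makes a run with $p$ proportional to $\omega$ on $N$. It then doubles $\omega_i$ for $i\in V$ and moves the last index, if any, to $W$.

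**Theorem 5.2:** If at most $K$ indices are poor, the second method finds the solution of (QP) after at most $6K\ln(2m)$ runs. It makes $O(K^2\log m\,\log^2(mR))$ calls, each with at most $6K\ln(2m)+1$ right-hand sides.

**Proof:** We use the counting argument of Clarkson [2]. Suppose that $T\ge1$ runs have been made. By Lemmas 3.1 and 5.1, each of them parks a poor index.

The last index is poor at most $K$ times, since it is then moved to $W$. In every other run the weight of a poor index is doubled. Hence some weight is at least $2^{(T-K)/K}$. On the other hand, the total weight is at most $m(1+\frac1{2K})^T$. Taking logarithms,

$$(T/K)(\ln2-\tfrac12)\le\ln(2m),$$

so $T\le6K\ln(2m)$.

Each run solves at most $\nu=6KL^2/\delta$ subproblems, and $|W|\le T$. Lemma 3.1 completes the proof. ∎

## 6. A LOWER BOUND

Take $A=-I$ and $b=0$, so that $s=x$ and $u=Mx-c$. A method is given $c$, the estimate, $K$ and $R$, and learns about $M$ only through calls.

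In a call it chooses nonnegative diagonal matrices $D_1,D_2$ with $D_1+D_2$ nonsingular, and at most $r$ vectors $h$. For each $h$ it receives $x$ and $Mx$, where

$$(D_1+D_2M)x=h .$$

This matrix is nonsingular for positive definite $M$, since a null vector would satisfy $x_i(Mx)_i\le0$ for all $i$. Such calls include equality constrained subproblems, Newton systems of separable penalty and barrier functions, and the calls in Lemma 3.1.

**Theorem 6.1:** Let $r\ge K\ge2$ and $m\ge2\cdot10^4K^2r$. Consider a deterministic method that makes at most $K-2$ calls and then names at most $r$ indices. There is an instance on which it omits a wrong index, and for which

(i) $M$ is positive definite with condition number at most 2, and $\log R=O(K)$;

(ii) exactly $K$ indices are wrong, and $|y_i^*-1|\le\frac12$ for all the others.

In particular, solving all such instances requires at least $K-1$ calls.

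**Proof:** Norms are now Euclidean, and $\chi_j$ denotes the $j$-th unit vector. Divide the indices into $G_0=\{j_0\}$ and groups $G_1,\dots,G_{K-1}$, each of size at least $2\cdot10^4Kr$. Put

$$\varepsilon=\tfrac1{24},\qquad\rho=\varepsilon/100,\qquad\xi_t=\rho^t\ \ (0\le t<K),\qquad\xi_{-1}=\xi_K=0 .$$

The method is given $J=\{1,\dots,m\}$, $R=\rho^{-2K}$, $v_{j_0}=1$, and

$$c_i=\xi_t-\varepsilon\xi_{t-1}-\varepsilon\xi_{t+1}\ \ (i\in G_t),\qquad v_i=\tfrac32\varepsilon\xi_{t-1}\ \ (i\in G_t,\ t\ge1).$$

We build $M=M_{K-1}$ as the method proceeds, by

$$M_0=I,\qquad M_t=M_{t-1}-\varepsilon(\varphi_t\psi_t^T+\psi_t\varphi_t^T).$$

Here $\varphi_t$ is supported in $G_{t-1}$ and $\psi_t$ in $G_t$. Both will be orthogonal to every vector $x$ returned before call $t$. For certain indices $j_t\in G_t$ they will also satisfy

$$\|\varphi_t\|,\|\psi_t\|\le2,\quad\varphi_t(j_{t-1})=\psi_t(j_t)=1,\quad-1.05\le\psi_t(i)\le0.03\ \ (i\ne j_t). \tag{6.1}$$

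Call $t$ is answered with $M_t$. By the orthogonality, the answer remains correct for all later matrices. Since the groups are disjoint, $\|M_t-I\|\le8\varepsilon=\frac13$, which gives (i).

We may assume that exactly $K-2$ calls are made. Start with $\varphi_1=\chi_{j_0}$, and suppose that $\varphi_t$ has been chosen when call $t$ is made. Put $B=D_1+D_2M_{t-1}$. Let $X$ be spanned by the vectors $x$ returned earlier, the vectors $B^{-1}h$ of this call, and $B^{-1}D_2\varphi_t$. Then $\dim X\le Kr$.

Let $P$ be the orthogonal projector onto the restriction of $X$ to $G_t$. Its trace is at most $Kr$. Hence all but $10^4Kr$ indices $j\in G_t$ satisfy $\|P\chi_j\|\le0.01$. Choose two such indices $j,j'$, and put

$$\psi=(I-P)(\chi_j-\chi_{j'}),\qquad X'=X+\operatorname{span}(B^{-1}D_2\psi).$$

The corresponding projector for $X'$ is $P'=P+gg^T$ with $\|g\|\le1$. Interchanging $j$ and $j'$ changes only the sign of $\psi$, so we may assume $g_j^2\le\frac12$. Then $\|(I-P')\chi_j\|\ge\frac12$. Define

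$$j_t=j,\qquad\psi_t=\frac\psi{\psi(j)},\qquad\varphi_{t+1}=\frac{(I-P')\chi_j}{\|(I-P')\chi_j\|^2}.$$

These satisfy (6.1), because $\|\psi-\chi_j+\chi_{j'}\|\le0.02$. Moreover $\psi_t\perp X$ and $\varphi_{t+1}\perp X'$. The answers to call $t$ satisfy

$$x=B^{-1}h+\varepsilon(\psi_t^Tx)B^{-1}D_2\varphi_t+\varepsilon(\varphi_t^Tx)B^{-1}D_2\psi_t\in X' ,$$

so the required orthogonality is maintained.

For $t=K-1$ there is no call. We let $X$ be the span of the returned vectors $x$ and choose $j,j'$ as above, outside the set named by the method. This defines $j_{K-1}$ and $\psi_{K-1}$.

It remains to identify the solution. Let $x^*=\sum_t\xi_t\chi_{j_t}$ and $u^*=Mx^*-c$. With $\psi_0=\varphi_K=0$, we have for $i\in G_t$

$$u_i^*=x_i^*-\xi_t+\varepsilon\xi_{t-1}(1-\psi_t(i))+\varepsilon\xi_{t+1}(1-\varphi_{t+1}(i)).$$

This vanishes for $i=j_t$. For the other indices, (6.1) gives $0.9\le u_i^*/(\varepsilon\xi_{t-1})\le2.1$, that is, $0.6\le y_i^*\le1.4$. Thus $(x^*,u^*)$ is the KKT pair and (ii) holds. The bound $R$ is valid, since $\rho^{2t}\le z_{j_t}^*\le1$. The method has omitted the wrong index $j_{K-1}$. ∎

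For example, let $m=K^4$ with $K$ large, and let $r=\lfloor K^2/(2\cdot10^4)\rfloor$. On these instances the method of Section 2 stays within the allowed number of right-hand sides and makes $O(K\log^3K)$ calls, while $K-1$ calls are necessary.

We have not shown that the quadratic dependence on $K$ in Theorem 5.2 is needed, and Theorem 6.1 does not cover randomized methods. We also do not know whether a guess of the active set alone, without the values $v_i$, permits comparable bounds.
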